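# A HALF-EXPONENTIAL THRESHOLD FOR ANYTIME LAST-ITERATE LEARNING WITH LOCAL FEEDBACK IN FAIR VALUE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how long agents in a Fair Value Game (FVG) need before their play becomes, and remains, approximately stable. With $n$ agents and $m$ tasks, a learner *settles in time $H$* if, with probability at least $1/2$ and for all $\varepsilon$ simultaneously, every policy played from round $H(\mathrm{poly}(nm/\varepsilon))$ onward has Nash gap at most $\varepsilon$. Suppose $\log H(x)/\log x$ is nondecreasing and at least one. We prove that, under bandit or unilateral-oracle feedback, such a learner exists if and only if $H(H(x))\ge 2^{x^{\Omega(1)}}$. The optimal settling time is therefore *half-exponential*, although Nash regret has polynomial bounds in both models. The lower bound holds for centralized learners, two tasks and exact values. The upper bound uses noisy own payoffs and no messages. If agents may instead announce actions of their choice and query the resulting coalitions, $\tilde{\mathcal O}(m/\varepsilon^3)$ rounds suffice.

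## 1 INTRODUCTION

A robot team or a labor platform keeps operating while its members learn which tasks to take. A bound on average exploitability allows such a system to become unstable in any particular round, however late. Its operator may need more: a date after which the Nash gap stays below $\varepsilon$, for every $\varepsilon$.

*Decentralized Online Learning with Bandit Feedback in Fair Value Games* (Anonymous; henceforth the OSD-FW paper) proves sublinear Nash regret, with constants polynomial in $n$ and $m$, under bandit, unilateral-oracle and auxiliary-draw feedback. Its Appendix C.2 asks for a guarantee that the gap remains low once it is low. Its Appendix C.4 asks whether auxiliary draws are provably more powerful than bandit feedback. We answer both questions for guarantees that hold over all rounds simultaneously.

Our main contribution is a lower bound for all learners whose queries stay near the played allocation (Theorem 1). Consider two-task games, polynomially many queries per round, and an initial period of $B\le2^{n^{1/3}/10}$ rounds. On our instances, with high probability, either the gap exceeds $1/\mathrm{poly}(n)$ in some round $t\ge B$, or it remains above $1/\mathrm{poly}(nB)$ for $2^{\Omega(n^{1/3})}$ rounds. In particular, no anytime bound $\mathrm{poly}(n)\,t^{-\alpha}$ holds with probability $1/2$, for any $\alpha>0$.

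This trade-off composes the settling time with itself. A learner that settles in time $H$ has $B=H(\mathrm{poly}(n))$ unconstrained rounds. They buy accuracy $1/\mathrm{poly}(B)$, which satisfies its guarantee until round $H(\mathrm{poly}(B))$. Further progress takes exponential time, so $H\circ H$ must be exponential. A decentralized bandit algorithm shows that, for regularly growing $H$, this condition is also sufficient (Theorems 2 and 3). Table 1 summarizes the results.

Table 1: Rounds after which the Nash gap stays below $\varepsilon$, for all $\varepsilon$ at once, with probability at least $1/2$. The first two rows are up to a polynomial change of argument.

| Feedback | Coordination | Values | Settling time |
|---|---|---|---|
| Unilateral oracle | centralized | exact | half-exponential in $nm/\varepsilon$ is necessary |
| Bandit | common clock, no messages | noisy | half-exponential in $nm/\varepsilon$ suffices |
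| Auxiliary draws | two freely chosen announcements | noisy | $\tilde{\mathcal O}(m/\varepsilon^3)$ suffices |

## 2 Related work

Nash-regret bounds for congestion and potential games appear in Cui et al. (2022) and Dong et al. (2024). Song et al. (2022) find an $\varepsilon$-equilibrium by sampled coordinate ascent with $\varepsilon^{-3}$ dependence. Both of our algorithms simulate that method away from the played allocation.

Our criterion is a version of the uniform last-iterate guarantee of Liu et al. (2024), who attain it at polynomial rates in bandits and tabular reinforcement learning. Polynomial anytime rates also hold in zero-sum matrix games (Cai et al., 2023). The closest lower bound is due to Fiegel et al. (2025). They observe that play near equilibrium restricts what can be learned, and deduce an $\Omega(t^{-1/4})$ bound for uncoupled zero-sum learning. We use the same tension and obtain a superpolynomial loss.

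For potential games, Michou et al. (2026) obtain expected gap $\mathcal O(t^{-1/3})$ in symmetric congestion games with semi-bandit feedback. The preprint arXiv:2612.40623 gives a high-probability $\tilde{\mathcal O}(T^{-1/9})$ bound, up to residual terms, at the terminal time $T$ in Markov $\alpha$-potential games. Anagnostides et al. (2026) prove exponential lower bounds for follow-the-regularized-leader. Babichenko & Rubinstein (2020) prove exponential query bounds for mixed equilibria, for all algorithms, at exponentially small accuracy. Such query bounds alone cannot exclude a polynomial anytime rate, because any fixed accuracy is reachable in polynomial time.

Several ingredients are classical. Hidden paths go back to Aldous (1983), and concealing a set inside a function of cardinality is a standard submodular technique (Svitkina & Fleischer, 2011). Rounding to well-supported equilibria follows Daskalakis et al. (2009). Polynomial interpolation along a line is familiar from random self-reductions (Lipton, 1991). Half-exponential growth also arises from self-composition in circuit complexity (Miltersen et al., 1999).

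## 3 Problem formulation

In an FVG (Augustine et al., 2015), each of $n$ agents chooses a task from a feasible subset $S_i$ of $m$ tasks. Task $j$ has a monotone submodular value $v_j$ with range in $[0,1]$ and $v_j(\emptyset)=0$. Let $C_j(s)$ be the coalition at task $j$ under profile $s$. Agent $i$ receives
$$u_i(s)=v_{s_i}(C_{s_i}(s))-v_{s_i}(C_{s_i}(s)\setminus\{i\})\in[0,1].$$
The function $\Phi(s)=\sum_jv_j(C_j(s))\in[0,m]$ is an exact potential. For a product policy $\pi$, the *Nash gap* $\mathsf{NG}(\pi)$ is the largest expected gain from a unilateral deviation.

### 3.1 Learning model and settling time

In round $t$, the history and the learner's internal randomness determine a product policy $\pi^t$, which includes any exploration. The allocation $s^t\sim\pi^t$ is then played. Each observation of $v_j(C)$ is an independent sample in $[0,1]$ with that mean. Values are *exact* if there is no noise.

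**Feedback models.** We use the three regimes of the OSD-FW paper.

- Under *bandit* feedback, an agent sees only her realized payoff. She knows $n$, $m$, $S_i$, her index and the round number.
- Under *unilateral-oracle* feedback, $s^t$ is public, and coalitions obtained by moving one agent may be queried.
- Under *auxiliary-draw* feedback, each agent also announces two actions, and $\mathcal O(mn)$ profiles assembled from the announcements may be queried. We let the algorithm choose the announced actions.

A *$(Q,\rho)$-local learner* is a centralized randomized algorithm that sees $s^t$ and makes at most $Q$ adaptive queries per round. Each query is at a coalition of a profile within Hamming distance $\rho$ of $s^t$. With exact values and two tasks feasible for everyone, every bandit or unilateral-oracle learner can be simulated by a $(2n+2,1)$-local learner.

**Definition 1.** A function $H$ on $[2,\infty)$ is *regular* if $H(x)=x^{\phi(x)}$ with $\phi\ge1$ nondecreasing. A learner *settles in time $H$* if there is a constant $\nu\ge1$ such that, on every FVG, with probability at least $1/2$,
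$$\mathsf{NG}(\pi^t)\le\varepsilon\qquad\text{for all }\varepsilon\in(0,\tfrac12]\text{ and all }t\ge H\big((nm/\varepsilon)^\nu\big).$$

The case $H(x)=x$ is a polynomial anytime rate with polynomial constants. Every regular $H$ is increasing and satisfies
$$H(x)\ge x,\qquad H(x)^c\le H(x^c)\quad(c\ge1).\tag{1}$$

### 3.2 Submodular locks and the hard instances

Let $d$ be a sufficiently large integer and $n=d^3$. There are two tasks, $0$ and $1$, both feasible for everyone. We identify a profile with the set of agents at task $1$. A function on the cube and its multilinear extension share a name.

Call $f$ *admissible* if it is submodular and $|f|\le1/2$. A vector $p$ of probabilities is *$\theta$-supported* for $f$ if
$$\partial_if(p)>\theta\ \Rightarrow\ p_i=1,\qquad \partial_if(p)<-\theta\ \Rightarrow\ p_i=0.$$

**Lemma 1.** *For admissible $f$ on $n$ variables,*
$$v_1(C)=\frac{f(C)-f(\emptyset)+|C|}{2n},\qquad v_0(C)=\frac{|C|}{2n}$$
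*define an FVG. If $0<\theta\le1$ and $\mathsf{NG}(\pi)\le\theta^2/(16n^2)$, then $(\pi_i(1))_i$ is within $1/16$, in every coordinate, of a $\theta$-supported point of $f$.*

**Keys and the display.** Split $\{1,\dots,2d\}$ into $d$ pairs $\{i,i'\}$. A *key* is a vector $\kappa\in\{0,1\}^{2d}$ with exactly one $1$ in each pair. All our functions contain the same *display* variables $o_1,\dots,o_{2d}$. A function *displays $\kappa$ at tolerance $\theta$* if all its $\theta$-supported points have $o=\mathbf 1-\kappa$. For example, the admissible function
$$g_\kappa=\frac1n\sum_i(1-2\kappa_i)o_i$$
displays $\kappa$ at tolerance $n^{-2}$, and hence at every smaller tolerance.

**Locks.** A *lock* has a key $\kappa$ and $3d+1$ agents: a *register* $x\in\{0,1\}^{2d}$, *gates* $y\in\{0,1\}^d$ and a *switch*. The switch variable is reversed: $z=1$ means that this agent is at task $0$. A pure profile *opens* the lock if $x=\kappa$ and $y=\mathbf 1$.

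Let $f_0,\dots,f_J$, with $1\le J\le d$, be admissible functions of the same variables $a$. These variables include the display, and all are written in the unreversed convention. Add $J$ locks with keys $\kappa^1,\dots,\kappa^J$, and assume there are at most $n$ variables in total. Let $K$ be the largest index of an opened lock, or $0$ if none is opened. Writing $|\cdot|$ for the sum of coordinates, put
$$W=\sum_{k=1}^J(1+|x^k|)\prod_{j=1}^dy_j^k,\qquad \Psi=f_K(a)-2W^2-4W|a|+4(d+1)|a|\sum_{k=1}^Jz^k,$$
$$h(u)=-(2d+1-u)^2,\qquad G_k(x)=h(|x|)-h(d)-1+2\cdot\mathbb 1[x=\kappa^k].$$
For $0<\eta\le1$, define
$$F=\Psi+\sum_{k=1}^J\Big[\eta\sum_i(1-2o_i)x_i^k+n^4(2z^k-1)|y^k|+n^6z^kG_k(x^k)-n^8\sum_{\{i,i'\}}x_i^kx_{i'}^k\Big].\tag{2}$$
We call $F/n^{10}$ the *composition* of $f_0,\dots,f_J$.

**Interpretation.** The $n^8$ term keeps partners from both choosing task $1$, but leaves a flat route between any two keys. The weak $\eta$ term can therefore steer a register toward the displayed key. The correct key turns on the switch, the gates follow the switch, and the opened lock changes the inner function. The other terms of $\Psi$ preserve submodularity.

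**Lemma 2.** *The composition is admissible.*

At a mixed point, we write each probability with the name of its variable. A lock is *latched* if $x=\kappa$, $y=\mathbf 1$ and $z=1$. It is *idle* if $y=\mathbf 0$ and $z<1/4$.

**Lemma 3.** *(a) At a $\theta$-supported point of $F$ with $\theta\le1$, every lock is latched or idle.*

*(b) Let $\kappa^{J+1}$ be a further key. If $f_k$ displays $\kappa^{k+1}$ at tolerance $n\eta$ for every $0\le k\le J$, then the composition displays $\kappa^{J+1}$ at tolerance $\eta/n^{11}$.*

**The hard distribution.** Fix integers $1\le B,Q\le2^{d/10}$. Let $D$ be the least integer with $L:=(d+1)^D>BQ$. Draw independent uniform keys $\kappa_1,\dots,\kappa_L$ and $\sigma$. Set $\theta_r=n^{-12r-2}$.

For $0\le r\le D$ and multiples $u$ of $(d+1)^r$ in $[0,L)$, define $P_{r,u}$ as follows. First, $P_{0,u}=g_{\kappa_{u+1}}$. Next, $P_{r+1,u}$ is the composition with
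$$J=d,\qquad f_k=P_{r,\,u+k(d+1)^r},\qquad \kappa^k=\kappa_{u+k(d+1)^r},\qquad \eta=\theta_r/n.$$
Functions with the same $r$ use the same agents. By Lemma 3(b) and induction, $P_{r,u}$ displays $\kappa_{u+(d+1)^r}$ at tolerance $\theta_r$.

Finally, let $f$ be the composition with $J=1$, $f_0=P_{D,0}$, $f_1=g_\sigma$, $\kappa^1=\kappa_L$ and $\eta=\theta_D/n$. Its new lock is the *outer lock*. Since $D\le d/4$, the construction uses $2d+(Dd+1)(3d+1)\le n$ variables. Pad it with dummy variables and take the game of Lemma 1.

A policy *guesses $\sigma$* if its display probabilities are all within $1/16$ of $\mathbf 1-\sigma$. It is *quiet* if each outer gate chooses task $1$ with probability at most $1/16$.

**Lemma 4.** *(a) If $\mathsf{NG}(\pi)\le n^{-27}$, then $\pi$ is quiet or guesses $\sigma$. (b) If $\mathsf{NG}(\pi)\le(nBQ)^{-72}$, then $\pi$ guesses $\sigma$.*

### 3.3 Best response by extrapolation

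We return to arbitrary $n$ and $m$. Each agent keeps a private *trial action* $b_i$. The following search has a fixed length, so nobody needs to be told that it has finished.

**Search$(\varepsilon)$.** Set $R=\lceil2m/\varepsilon\rceil+1$ and $\zeta=\varepsilon/(12R)$. In each sweep $r=1,\dots,R$, the agents take turns. Agent $i$ estimates $u_i(j,b_{-i})$ for every $j\in S_i$. She replaces $b_i$ by her best estimated action if the estimated gain exceeds $\varepsilon/2+4r\zeta$.

**Lemma 5.** *If all estimates have error at most $\zeta$, the final trial profile has Nash gap at most $\varepsilon$.*

The agents can evaluate $b$ while playing close to a different profile $\bar s$, the *anchor*. Let $p_{ij}(\lambda)$ be agent $i$'s expected payoff from task $j$ when every $k\ne i$ plays $b_k$ with probability $\lambda$ and $\bar s_k$ otherwise. This is a polynomial of degree less than $n$. Hence, for $0<\gamma\le1/n$,
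$$u_i(j,b_{-i})=p_{ij}(1)=\sum_{l=0}^{n-1}w_l\,p_{ij}(l\gamma),\qquad w_l=\prod_{l'\ne l}\frac{1-l'\gamma}{(l-l')\gamma},\qquad |w_l|\le\gamma^{1-n}.\tag{3}$$

**Algorithm 1** (bandit feedback; parameter $X\ge\max\{n,m,2\}$). In epoch $e=0,1,\dots$, run Search$(\varepsilon_e)$ with $\varepsilon_e=2^{-e-1}/X$.

1. In epoch $0$, estimate $u_i(j,b_{-i})$ by playing $(j,b_{-i})$ repeatedly.
2. In epoch $e\ge1$, let $\bar s$ be the previous epoch's output and set $\gamma=\varepsilon_e/n^2$. To estimate $p_{ij}(l\gamma)$, the other agents mix with weight $l\gamma$, while agent $i$ plays $j$ with probability $\gamma$ and $\bar s_i$ otherwise. She averages her payoff multiplied by $\mathbb 1[s_i^t=j]/\pi_i^t(j)$, and then applies (3).

Each average occupies a prescheduled block whose length is given in Appendix A.7. If $j\notin S_i$, agent $i$ plays $b_i$ in place of $j$ and discards the block.

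### 3.4 Convergence analysis

#### 3.4.1 Lower bound for local feedback

**Theorem 1.** *Let $d$ be sufficiently large, $n=d^3$ and $T=\lfloor2^{d/4}\rfloor$, and let $1\le B,Q\le2^{d/10}$ be integers. There is a distribution over FVGs with $n$ agents, two tasks and exact values such that every $(Q,d/2)$-local learner satisfies at least one of the following, with probability at least $1-2^{-d/2}$:*

*(i) $\mathsf{NG}(\pi^t)>n^{-27}$ for some $B\le t\le T$;*

*(ii) $\mathsf{NG}(\pi^t)>(nBQ)^{-72}$ for every $t\le T$.*

**Corollary 1.** *Consider unilateral-oracle feedback on two-task FVGs with exact values, and fix $\alpha,p>0$.*

*(a) Suppose that on every $n$-agent game, with probability at least $1/2$, $\mathsf{NG}(\pi^t)\le A_nt^{-\alpha}$ for all $t$. Then $A_n\ge2^{\Omega_\alpha(n^{1/3})}$ for large $n=d^3$.*

*(b) If $\mathbb E[\mathsf{NG}(\pi^t)^p]^{1/p}\le\mathrm{poly}(n)\,t^{-\alpha}$ for every game and every $t$, then $\alpha\le1/p$.*

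#### 3.4.2 Matching upper bound and threshold

**Theorem 2.** *There is an absolute constant $c\ge1$ such that, on every FVG, Algorithm 1 satisfies, with probability at least $1-1/X$,*
$$\mathsf{NG}(\pi^t)\le\min\{1/X,\ t^{-1/(cn)}\}\qquad\text{for all }t\ge X^c.$$

**Theorem 3.** *For regular $H$, the following are equivalent.*

*(i) Some learner with noisy bandit feedback and no communication settles in time $H$.*

*(ii) Some centralized learner with unilateral-oracle feedback settles in time $H$ on two-task FVGs with exact values.*

*(iii) For some $\beta>0$, $H(H(x))\ge2^{x^\beta}$ for all sufficiently large $x$.*

Every quasi-polynomial $H(x)=2^{(\log_2x)^k}$ fails condition (iii). The function $H(x)=x^{2^{\sqrt{\log_2x}}}$ satisfies it, although it grows more slowly than $2^{x^\delta}$ for every $\delta>0$.

#### 3.4.3 Auxiliary draws

**Proposition 1.** *For $0<\delta\le1/2$, some learner with noisy auxiliary-draw feedback has the following guarantee on every FVG. With probability at least $1-\delta$, for all $\varepsilon\in(0,1/2]$, the Nash gap is at most $\varepsilon$ in every round after the first $\mathcal O(m\varepsilon^{-3}\log(nm/(\varepsilon\delta)))$.*

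**Remark 1.** The separation depends on how the announcements are used. Variant B of OSD-FW queries only near draws from mixtures of consecutive played policies. The conclusion of Theorem 1 therefore holds for it too, under every step-size and momentum schedule (Appendix A.6). The learner of Proposition 1 assembles a whole trial profile from the announcements.

## 4 Conclusion

For regular growth rates, the optimal settling time in FVGs is half-exponential under both bandit and unilateral-oracle feedback. Central control and exact values do not change this threshold. Queries far from the played allocation make the settling time polynomial.

The lower bound concerns a growing number of agents and guarantees over all late rounds. It does not exclude polynomial bounds on the expected gap of a single round, or on the final iterate of a known horizon. It also does not separate the feedback models for Nash regret. The exponents $27$, $72$ and $1/3$ are not optimized, and Theorem 3 does not depend on their values.

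## REFERENCES

D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

Anonymous. Decentralized online learning with bandit feedback in fair value games. Submission 36085.

J. Augustine, N. Chen, E. Elkind, A. Fanelli, N. Gravin, and D. Shiryaev. Dynamics of profit-sharing games. *Internet Mathematics*, 2015.

Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.

Q. Cui, Z. Xiong, M. Fazel, and S. S. Du. Learning in congestion games with bandit feedback. *NeurIPS*, 2022.

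C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 2009.

J. Dong, B. Wang, and Y. Yu. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. *AISTATS*, 2024.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

*Fully online decentralized learning in Markov $\alpha$-potential games with high-probability Nash regret and last-iterate guarantees.* arXiv:2612.40623.

R. J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, 1991.

J. Liu, Y. Li, R. Wang, and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.

K. Michou, M. Kontalexi, and D. Fotakis. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861, 2026.

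P. B. Miltersen, N. V. Vinodchandran, and O. Watanabe. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. *COCOON*, 1999.

Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.

Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 2011.

## A Proofs

### A.1 Proof of Lemma 1

Since $|\partial_if|\le1$, the function $v_1$ is monotone. It is submodular, vanishes at $\emptyset$, and is at most $(n+1)/(2n)\le1$. The function $v_0$ is additive.

Put $p_i=\pi_i(1)$. Agent $i$'s expected advantage of task $1$ over task $0$ is $\partial_if(p)/(2n)$. Move every coordinate with $|\partial_if(p)|>\theta/2$ to its preferred endpoint. The bound on $\mathsf{NG}(\pi)$ shows that each moves by at most $\theta/(4n)\le1/16$. Since $|\partial_i\partial_jf|\le2$, every partial derivative changes by at most $\theta/2$. A derivative that now exceeds $\theta$ in absolute value therefore had the same sign and exceeded $\theta/2$ before. Its coordinate is at the correct endpoint. □

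### A.2 Proof of Lemma 2

**Step 1 (Size).** The quantities $W$, $|a|$ and $(d+1)J$ are at most $n$, so $|\Psi|\le7n^2$. The increments of $h$ on $\{0,\dots,2d\}$ lie in $[3,4d+1]$. Thus
$$|\partial\Psi|\le n^3,\qquad |G_k|\le n,\qquad 1\le\partial_iG_k\le n,\tag{4}$$
where the first bound holds for every variable. Summing the terms of (2) gives $|F|\le n^{10}/2$.

**Step 2 (Switch and pair terms).** Mixed second differences of $h(|x|)$ equal $-2$, and those of $2\cdot\mathbb 1[x=\kappa^k]$ are at most $2$. So $G_k$ is nondecreasing and submodular. A reversed variable times a nondecreasing submodular function of other variables is submodular. This covers $z^kG_k$, $z^k|y^k|$ and $z^k|a|$. The other bracketed terms in (2) are linear terms or negative multiples of a product of two unreversed variables.

**Step 3 (Changing the inner function).** It remains to treat $f_K(a)-2(V^2-|a|^2)$, where $V=W+|a|$. This does not involve the new switches. For two variables of $a$, its mixed difference is that of a fixed $f_k$, and is nonpositive.

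Consider any other two-dimensional face of the cube, with coordinates $s_i,s_j$. There $|a|^2$ has mixed difference zero. Also $V=V_0+us_i+vs_j+ws_is_j$ with nonnegative integers $V_0,u,v,w$. The mixed difference of $V^2$ is
$$2uv+w(2V_0+2u+2v+w).$$
If this is positive, it is at least $1$. The term $-2V^2$ then offsets the mixed difference of $f_K(a)$, which is at most $2$.

Otherwise $V$ is independent of one coordinate on the face, say $s_i$. This must be a register or gate variable. Raising such a variable increases $W$ whenever all gates of its lock equal $1$ afterward. Hence its lock is opened at no corner of the face. So $f_K(a)$ is also independent of $s_i$, and the total mixed difference is zero. □

### A.3 Proof of Lemma 3

Fix a $\theta$-supported point with $\theta\le1$. Fix one lock and drop its index. We have
$$\begin{aligned}
\partial_{x_i}F&=\partial_{x_i}\Psi+\eta(1-2o_i)+n^6z\,\partial_iG(x)-n^8x_{i'},\\
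\partial_{y_j}F&=\partial_{y_j}\Psi+n^4(2z-1),\\
\partial_zF&=\partial_z\Psi+2n^4|y|+n^6G(x).
\end{aligned}$$
We use (4) throughout.

**Step 1 (Registers).** If $x_{i'}\ge1/4$, then $\partial_{x_i}F\le n^3+1+n^7-n^8/4<-1$, so $x_i=0$. Consequently $x_i+x_{i'}\le1$ for each pair, and the register's expected size is at most $d$. Let $q$ be the probability that the sampled register equals $\kappa$. Since $h$ is concave and increasing on $[0,2d]$, Jensen's inequality gives $G(x)\le2q-1$.

If $q<1/4$, then $\partial_zF\le n^3+2n^5-n^6/2<-1$, so $z=0$. Thus $z>0$ forces $x_i\ge1/4$ whenever $\kappa_i=1$, and the partners of these coordinates vanish. If $x=\kappa$, then $G(x)=1$ and $\partial_zF>1$. In summary,
$$z>0\ \Rightarrow\ x_i=0\text{ whenever }\kappa_i=0;\qquad\qquad x=\kappa\ \Rightarrow\ z=1.\tag{5}$$

**Step 2 (Latched or idle).** Suppose $z\ge1/4$. By (5), each $i$ with $\kappa_i=1$ has $\partial_{x_i}F\ge n^6/4-n^3-1>1$. Hence $x=\kappa$ and $z=1$. Then $\partial_{y_j}F\ge n^4-n^3>1$, so $y=\mathbf 1$. If instead $z<1/4$, then $\partial_{y_j}F\le n^3-n^4/2<-1$, so $y=\mathbf 0$. This proves (a).

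**Step 3 (Idle locks).** For (b), take $\theta=\eta/n<\eta$. An idle lock has $\partial_{x_i}\Psi=0$, because its gates vanish. It also has $x\ne\kappa$, by (5). We draw two conclusions.

First, $z\le2\eta/n^6$. Otherwise (5) gives $x_i=0$ when $\kappa_i=0$, and $\partial_{x_i}F>\eta$ when $\kappa_i=1$. This would force $x=\kappa$.

Second, $o\ne\mathbf 1-\kappa$. Suppose otherwise. Coordinates with $\kappa_i=0$ then vanish: by (5) if $z>0$, and because $\partial_{x_i}F\le-\eta$ if $z=0$. The other coordinates have $\partial_{x_i}F\ge\eta$. Again this would force $x=\kappa$.

**Step 4 (Inner variables).** Almost surely, the opened locks are exactly the latched ones. So $K$ is deterministic, and $W$ is $d+1$ times the number of latched locks. For an inner variable $a_i$,
$$\partial_{a_i}F=\partial_if_K(a)+4(d+1)\sum_{k\text{ idle}}z^k-2\eta\sum_kx_l^k,\tag{6}$$
where the last sum appears only if $a_i$ is the display variable $o_l$. By Step 3, the last two terms have total magnitude at most $(n-1)\eta$. Hence $a$ is $n\eta$-supported for $f_K$, and $o=\mathbf 1-\kappa^{K+1}$.

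If $K<J$, then lock $K+1$ is idle, contradicting Step 3. So $o=\mathbf 1-\kappa^{J+1}$. Dividing the tolerance $\eta/n$ by $n^{10}$ proves (b). □

### A.4 Proof of Lemma 4

(a) Lemma 1 with $\theta=n^{-12}$ gives a point within $1/16$ of $\pi$ that is $n^{-2}$-supported for the outermost function $F$. By Lemma 3(a), the outer lock is idle or latched there. If it is idle, $\pi$ is quiet. If it is latched, identity (6), which uses only Lemma 3(a), gives
$$\partial_{o_i}F=(1-2\sigma_i)/n-2\eta x_i.$$
Since $\eta\le n^{-3}$, this forces $o=\mathbf 1-\sigma$, so $\pi$ guesses $\sigma$.

(b) By Lemma 3(b), $f$ displays $\sigma$ at tolerance $\theta_{D+1}$. Minimality of $D$ gives $n^{D-1}\le(BQ)^3$. Therefore
$$\frac{\theta_{D+1}^2}{16n^2}\ge n^{-24(D-1)-55}\ge(nBQ)^{-72},$$
and Lemma 1 applies. □

### A.5 Proof of Lemma 5

Each change raises $\Phi(b)$ by more than $\varepsilon/2$. There are therefore at most $2m/\varepsilon$ changes, and some sweep $r\le R$ has none. After that sweep, every true gain is at most $\varepsilon/2+4r\zeta+2\zeta$. Every later estimated gain at this profile is at most $\varepsilon/2+4(r+1)\zeta$, so the profile never changes again. Its gap is at most $\varepsilon/2+6R\zeta=\varepsilon$. □

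### A.6 Proof of Theorem 1

Use the distribution of Section 3.2. Neither $v_0$ nor $f(\emptyset)$ depends on the keys, since all registers and the display vanish at $\emptyset$. We may therefore regard each informative query as an evaluation of $f$.

**Step 1 (What an evaluation uses).** The value $f(s)$ depends on the keys in two ways: through equality tests with the registers of $s$, and through the single base function at which the recursion ends. That function is $g_\sigma$ if $s$ opens the outer lock. Otherwise it is $g_{\kappa_{u+1}}$, where either $u=0$ or a register of $s$ has passed the test against $\kappa_u$.

Define a *reference run* by replacing $\sigma$ with a fixed key. Keep the other keys and all randomness for learning and sampling. This run is independent of $\sigma$, and it agrees with the real run until a query opens the outer lock. We bound three events in the reference run.

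**Step 2 (Opening early).** Let $E_1$ be the event that a query in the first $B$ rounds opens the outer lock. Consider a modified run in which evaluation number $l\le BQ$ treats every test against $\kappa_v$ with $v>l$ as failed. By Step 1, its answer depends only on the query and $\kappa_1,\dots,\kappa_{l+1}$. Hence query $l$ is independent of the keys $\kappa_v$ with $v>l$. The probability that one of its registers equals such a key is at most $nL2^{-d}$.

If this never happens, the modified and reference runs agree for $B$ rounds. Since $L>BQ$, no queried register then equals $\kappa_L$. Using $L\le(d+1)BQ$,
$$\Pr(E_1)\le BQ\,nL\,2^{-d}\le n(d+1)2^{-3d/5}.$$

**Step 3 (Rare samples and guesses).** Let $E_2$ be the event that, for some $t\le T$, the policy $\pi^t$ is quiet but at least $d/2$ outer gates equal $1$ in $s^t$. The gates are sampled independently, so
$$\Pr(E_2)\le T\,2^d\,16^{-d/2}=T2^{-d}.$$
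Let $E_3$ be the event that some $\pi^t$ with $t\le T$ guesses $\sigma$. A policy guesses at most one key, so $\Pr(E_3)\le T2^{-d}$. For large $d$, the three probabilities sum to at most $2^{-d/2}$.

**Step 4 (Coupling).** Suppose that none of these events occurs and that (i) fails in the real run. The two runs agree through round $B$. Suppose they agree through round $t-1$, where $B<t\le T$. They then share $\pi^t$ and $s^t$. This policy does not guess $\sigma$, and its gap in the real game is at most $n^{-27}$. By Lemma 4(a), it is quiet. More than $d/2$ outer gates therefore equal $0$ in $s^t$, and no permitted query opens the outer lock. So the runs agree through round $t$.

By induction, no policy of the real run guesses $\sigma$ up to round $T$. Lemma 4(b) gives (ii). □

**Extension to Variant B.** In round $t$, Variant B also queries within distance two of $n$ auxiliary profiles, one per agent. Given its interpolation parameter, each profile is drawn from a coordinatewise mixture of $\pi^{t-1}$ and $\pi^t$. If both policies are quiet, so is the mixture. Enlarge $E_2$ to include these profiles in such rounds. Its bound grows by a factor $n+1$, which preserves the total bound $2^{-d/2}$. Step 4 then applies unchanged, since $\pi^B$ is also quiet. This proves Remark 1.

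**Proof of Corollary 1.** For (a), we may assume $A_n\ge1$. Take $Q=2n+2$ and $B=\lceil(A_nn^{27})^{1/\alpha}\rceil$. Either $B>2^{d/10}$, or Theorem 1 applies. In the second case, its conclusion and the assumed guarantee hold together with positive probability. The guarantee excludes (i), so $A_nT^{-\alpha}>(nBQ)^{-72}$. Both cases give $\log A_n=\Omega_\alpha(d)$.

For (b), suppose $\alpha>1/p$ and choose $0<\alpha'<\alpha-1/p$. The series $\sum_tt^{-p(\alpha-\alpha')}$ converges. Markov's inequality and a union bound then give the hypothesis of (a), with exponent $\alpha'$ and polynomial $A_n$. This is a contradiction. □

### A.7 Proof of Theorem 2

**Step 1 (Estimation).** Write $Z=1/\varepsilon_e\ge\max\{n,m,2\}$. Both $R$ and $1/\zeta$ are $Z^{\mathcal O(1)}$, and the epoch computes at most $Rn^2m$ averages.

In epoch $0$, use blocks of $\mathcal O(\zeta^{-2}\log Z)$ rounds. In later epochs, (3) shows that accuracy $\zeta\gamma^{n-1}/n$ for each $p_{ij}(l\gamma)$ suffices. The observations are unbiased and bounded in magnitude by $1/\gamma$, so use blocks of $\mathcal O(n^2\zeta^{-2}\gamma^{-2n}\log Z)$ rounds.

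Apply Hoeffding's inequality conditionally at the start of each block. With suitable absolute constants, epoch $e$ contains an error above $\zeta$ with probability at most $\varepsilon_e$. These probabilities sum to $1/X$. Assume that no such error occurs.

**Step 2 (Played policies).** In epoch $e\ge1$, Lemma 5 gives $\mathsf{NG}(\bar s)\le2\varepsilon_e$. Each agent leaves the anchor with probability at most $n\gamma$, so the played distribution is within total variation $\varepsilon_e$ of $\bar s$. Expected payoffs and deviation payoffs each change by at most $\varepsilon_e$. Thus
$$\mathsf{NG}(\pi^t)\le4\varepsilon_e=4/Z\le1/X.$$

**Step 3 (Time).** Epoch $0$ lasts $X^{\mathcal O(1)}$ rounds. Since $1/\gamma\le Z^3$, epoch $e\ge1$ ends by round $Z^{\mathcal O(n)}$. In these epochs $Z/4\ge2$. So, for a suitable absolute $c$, epoch $0$ ends before round $X^c$ and epoch $e$ ends by round $(Z/4)^{cn}$. Every $t$ in epoch $e$ then satisfies $4/Z\le t^{-1/(cn)}$. □

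### A.8 Proof of Theorem 3

The implication (i) ⇒ (ii) is immediate.

**(ii) ⇒ (iii).** Let $\nu$ be the learner's constant. For large $d$ and $n=d^3$, put
$$Q=2n+2,\qquad B=\big\lceil H((2n^{28})^\nu)\big\rceil,\qquad Y=\big(2(nBQ)^{72}\big)^\nu.$$
We claim that $H(Y)\ge2^{d/10}$. If $B>2^{d/10}$, this follows from $H(Y)\ge Y\ge B$.

Otherwise Theorem 1 applies, and its conclusion holds together with the settling guarantee with positive probability. The guarantee at $\varepsilon=n^{-27}$ excludes alternative (i) of that theorem. So $\mathsf{NG}(\pi^T)>(nBQ)^{-72}$. The guarantee at $\varepsilon=(nBQ)^{-72}$ now forces $H(Y)>T\ge2^{d/10}$, proving the claim.

Since $B\ge Q\ge n$, we have $Y\le B^{217\nu}$. By (1), $Y\le H(d^{\nu'})$ for a constant $\nu'$. Thus $H(H(d^{\nu'}))\ge2^{d/10}$ for all large integers $d$. Monotonicity gives (iii) with $\beta=1/(2\nu')$.

**(iii) ⇒ (i).** For large $u$,
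$$u^\beta\le\log_2H(H(u))=\phi(H(u))\,\phi(u)\log_2u\le\phi(H(u))^2\log_2u.$$
Hence $\phi(H(u))\ge u^{\beta/3}$ for all $u$ beyond some $u_0$. Choose $k\ge\max\{1,3/\beta\}$ with $2^k\ge u_0$, and run Algorithm 1 with $X=H((2nm)^k)$. Then $\phi(X)\ge n$, and the event of Theorem 2 has probability at least $1/2$.

On that event, let $x=nm/\varepsilon\ge2nm$ and $t\ge H(x^{ck})$. By (1), $t\ge X^c$. If $x\le X$, then $\mathsf{NG}(\pi^t)\le1/X\le\varepsilon$. If $x>X$, then $t\ge H(x)^c\ge x^{cn}$, so $\mathsf{NG}(\pi^t)\le1/x\le\varepsilon$. The learner settles in time $H$ with $\nu=ck$. □

### A.9 Proof of Proposition 1

In epoch $e\ge1$, set $\varepsilon=2^{-e}$. The agents play a pure anchor with gap at most $2\varepsilon$; any profile serves in the first epoch. They announce their trial actions $b_i$.

The epoch consists of blocks of $\mathcal O(\varepsilon^{-2}\log(nm/(\varepsilon\delta)))$ rounds. During a block, each agent queries $u_i(j,b_{-i})$ for all feasible $j$ and estimates these values to accuracy $\varepsilon/8$. This uses at most $2nm$ value calls per round in total.

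In one further round, every agent whose estimated gain exceeds $3\varepsilon/4$ proposes her best estimated action as her second announcement. The others repeat $b_i$. If there are proposals, the one with the lowest index is adopted in the trial profile, and $\Phi(b)$ rises by more than $\varepsilon/2$. If there are none, then $\mathsf{NG}(b)\le\varepsilon$. The epoch ends and $b$ becomes the anchor.

While the estimates are accurate, an epoch has at most $2m/\varepsilon+1$ blocks. Hoeffding's inequality bounds the probability of an inaccurate estimate in these blocks by $\delta\varepsilon$. These bounds sum to $\delta$ over all epochs. Outside this event, epoch $e$ ends by round $\mathcal O(m\varepsilon^{-3}\log(nm/(\varepsilon\delta)))$, and every later policy has gap at most $\varepsilon$. Rounding an arbitrary accuracy down to a power of two completes the proof. □
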